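# Transient performance of MPC for tracking at any distance: fixed-horizon bounds for speed-limited systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial references allow model predictive control (MPC) to reach targets far beyond its horizon, but existing optimality guarantees need a horizon that covers the whole transient. We bound the closed-loop cost of MPC for tracking without terminal constraints for parameters that do not depend on the distance to the target. We consider nonlinear systems with a quadratic stage cost that are locally cost controllable, can stop at bounded cost, and follow a sufficiently accurate kinematic model with bounded speed. For a quadratic offset cost, a constant symmetric velocity set and a convex workspace, suitable parameters give at most $39\kappa$ times the optimal cost, provided that start and target keep a fixed margin to the boundary. Here, $\kappa$ is the condition number of the offset weight relative to the stage weight. The constant is the same for all such systems in all dimensions, and the order $\kappa$ is sharp. With an offset cost computed from the kinematic model, the factor becomes $1+O(\varepsilon)$ for a design of accuracy $\varepsilon$. This also holds for asymmetric, slowly varying velocity sets and among arbitrary obstacles, relative to every trajectory that keeps a fixed clearance.

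## I. Introduction

Model predictive control (MPC) approximates an infinite horizon optimal control problem by a sequence of finite ones [1]. In *MPC for tracking* [2], [3], the prediction approaches an artificial steady state, which is optimized online and pulled towards the target by an offset cost. A short horizon can therefore stabilize a distant target. The variant in [4] needs no terminal ingredients and instead bounds the predicted tracking cost by a parameter $\eta$.

Much less is known about the performance lost in this way. Exact penalties yield optimality near the target [3], [5]. Transient estimates and convergence to the optimal cost are proved in [6] with terminal ingredients, and by Ehmann, Köhler and Allgöwer [7] without them. Both proofs use the target itself as a candidate reference. In [7], this requires $\eta$ to exceed the optimal cost of the entire transient, and the horizon must grow in proportion to $\eta$. For such parameters, standard MPC is stabilizing as well. The estimates thus leave out the situation for which artificial references were introduced. Among obstacles, shortest-path offset costs give convergence with a short horizon [4], [8], but no near-optimality guarantee.

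In this work, we bound the performance of the scheme of [4], [7] when the target is arbitrarily far beyond the horizon. We treat nonlinear systems with a continuum of rest positions and a bounded speed, such as motion systems. This is more structure than [7] assumes, but neither linear dynamics nor convex input or velocity constraints are needed. Under Assumptions 1–4 below, we prove the following.

1. For a constant symmetric velocity set, a convex workspace with margins, and a suitable scaling, a quadratic offset cost loses at most the factor $39\kappa$ (Theorem 1). No property of the system enters this factor. The order $\kappa$ is sharp, and symmetry cannot be dropped (Proposition 3).
2. An offset cost computed from a kinematic model gives the factor $1+O(\varepsilon)$ in any workspace, relative to all trajectories with a fixed clearance (Theorem 2). The horizon does not depend on the workspace or the initial state.
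3. In free space with a constant velocity set, the cost of a distant target under a quadratic offset cost is, up to the design accuracy, that of a steepest descent flow (Theorem 3). In the symmetric case, this flow loses at most the factor $8\kappa$.

Hence, for this class, good performance does not require $\eta$ to be large enough for the target to be a feasible reference. The results also give a design with a single parameter, which [7] asked for.

The main step is Lemma 5: the cost released by one closed-loop step lets the artificial reference move with almost any velocity that the system can sustain. Several earlier ideas are used. Coarse cost-to-go maps in receding horizon control appear in [9]. The kinematic model is in the spirit of averaging [10] and approximate simulation [11]. Passing from values to increments by semiconcavity is classical [12]. Theorem 1 combines an estimate of the type used for greedy approximation [13] with Hardy's inequality.

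*Notation:* The Euclidean norm is $|\cdot|$, $|r|_S^2=r^\top Sr$, and $\mathbb B$ is the closed unit ball in $\mathbb R^d$. The letters $c,C$ denote positive constants that depend only on the numbers $\sigma,\gamma,\bar V,v_1,v_2$ of Section II. They may change from line to line unless they carry an index. Throughout, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is sufficiently small in terms of the same five numbers.

## II. Problem formulation

Let $x(t+1)=f(x(t),u(t))$ with $f$ continuous. The state $x=(p,z)$ consists of a position $p\in\mathbb R^d$ and an internal state $z$, e.g. velocities and actuator states. The constraints are $(x,u)\in\mathbb Z$ and $p\in\Omega$, with a closed set $\mathbb Z$ and a closed *workspace* $\Omega$. For each $r\in\mathbb R^d$, the state $x_r=(r,0)$ with input $0$ is an equilibrium in $\mathbb Z$. The target is $r=0$.

After absorbing positive definite weights into the coordinates, the stage cost is
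$$\ell(x,u,r)=|x-x_r|^2+|u|^2. \tag{1}$$
For $K\in\mathbb N\cup\{\infty\}$, define the tracking cost and the performance measure
$$J_K(x,u,r)=\sum_{k=0}^{K-1}\ell(x_u(k),u(k),r),\qquad J_K^{\rm d}(x,u)=J_K(x,u,0). \tag{2}$$

An input is *admissible* if it respects $\mathbb Z$. The workspace constraint is always mentioned separately. Let $V_N(x,r)$ be the minimum of $J_N(x,\cdot,r)$ over admissible inputs, and let $V=V_\infty$. The set $\mathcal X$ consists of the states with $V(x,r)<\infty$ for some $r$. A *trajectory* is an infinite admissible solution that stays in $\mathcal X$. The system has *no dead ends* if $(x,u)\in\mathbb Z$ implies $x\in\mathcal X$. We do not assume this in general.

**Assumption 1.** There are $\sigma>0$ and $\gamma>1$ such that $V(x,r)\le\gamma|x-x_r|^2$ whenever $|x-x_r|^2\le\sigma$.

**Assumption 2.** There is $\bar V$ such that $|z|^2+|u|^2\le\bar V$ on $\mathbb Z$, and $V(x,p)\le\bar V$ for all $x=(p,z)\in\mathcal X$.

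Assumption 1 is the local cost controllability of [4], [7]. Assumption 2 says that the system can stop at bounded cost whenever it can stop at all. Since inputs are bounded, finite values of $V_N$ and $V$ are attained.

The kinematic model consists of compact convex velocity sets with
$$v_1\mathbb B\subseteq\mathbb V(q)\subseteq v_2\mathbb B,\qquad \mathbb V(q')\subseteq(1+L|q-q'|)\,\mathbb V(q) \tag{3}$$
for all $q,q'\in\mathbb R^d$, where $v_1>0$ and $L\ge0$. If $L=0$, we write $\mathbb V$. An *$a$-path* is a Lipschitz curve $q:[0,\infty)\to\mathbb R^d$ with $\dot q\in a\mathbb V(q)$ almost everywhere. A path and a trajectory *shadow* each other if $q(0)=p(0)$ and $|q(k)-p(k)|\le\Delta$ for all $k\in\mathbb N_0$.

**Assumption 3.** There are $\delta\in[0,\frac12]$ and $\Delta\ge1$ such that:

(i) every trajectory is shadowed by a $(1+\delta)$-path;

(ii) for every $x\in\mathcal X$, each $(1-\delta)$-path from $p$ is shadowed by a trajectory from $x$.

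This assumption can be checked on a finite horizon. Let $\mathcal D_n(x)$ be the set of displacements $p(n)-p$ of trajectories from $x$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\delta\in(0,\frac12]$.

(a) Suppose the position changes by at most $v_2$ per admissible step. Suppose also that, for some $n$ and all $x\in\mathcal X$, the Hausdorff distance between $\operatorname{conv}\mathcal D_n(x)$ and $n\mathbb V(p)$ is at most $\delta nv_1/4$. Then Assumption 3 holds with $\Delta=1+12nv_2^2/(\delta v_1)$, provided that $L\Delta\le\delta/8$.

(b) Suppose the dynamics and $\mathbb Z$ are invariant under translations of $p$. Suppose there is $n_0$ such that, from any state in $\mathcal X$, an admissible input of length $n_0$ can match the internal state $z(n_0)$ of any given trajectory. Then Assumption 3 holds for a model with $L=0$ and with $v_1,v_2$ independent of $\delta$. If $f$ is odd and $\mathbb Z=-\mathbb Z$, then $\mathbb V=-\mathbb V$.

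The proof is given in Appendix A.

## III. MPC for tracking

This section fixes the scheme and collects its basic properties. Put
$$M=\eta^{1/3},\qquad M_0=\Delta/\varepsilon^2,\qquad \varrho=M/\varepsilon,\qquad \mathbb S=\{r\mid r+\varrho\mathbb B\subseteq\Omega\}.$$
We only consider workspaces with $0\in\mathbb S$. As in [7], the controller solves
$$
\begin{aligned}
H(x)=\min_{u,\ r\in\mathbb S}\ &J_N(x,u,r)+\lambda T(r)\\
\text{s.t. }\ &J_N(x,u,r)\le\eta,\\
&(x_u(k),u(k))\in\mathbb Z,\quad p_u(k)\in\Omega,\quad 0\le k<N.
\end{aligned}\tag{4}
$$
The offset costs $T:\mathbb S\to[0,\infty]$ used below are lower semicontinuous and satisfy $T(0)=0$ and $T(r)\ge c|r|^2$. Feasibility means $H(x)<\infty$. The feedback $\mu$ applies the first input of any global minimizer. We always write $w=p-r$.

**Assumption 4.** The model and the parameters satisfy $\delta\le\varepsilon^2$, $M\ge M_0$, $LM\le\varepsilon^2$ and $N\ge2\eta/\sigma$. If there are no dead ends, the last condition may be replaced by $N\ge C_0M$, with $C_0$ sufficiently large.

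Neither $\Omega$ nor the initial state appears in these conditions. For the systems in Proposition 1(b), they can be met for every $\varepsilon$. Assumptions 1–4 are in force in all lemmas.

**Lemma 1.** For $x\in\mathcal X$ and $r\in\mathbb R^d$:

(a) $V(x,r)\le C(1+|w|^3)$ and $V(x,r)\le C(1+|w|)|x-x_r|^2$;

(b) $V(x,r)\ge c|w|^3$ if $|w|\ge4\Delta$;

(c) an optimal trajectory satisfies $V(x(n),r)\le C$ for some $n\le C(1+|w|)$.

By (a), we can fix $c_1\le1$ such that, on $\mathcal X$,
$$m\ge M_0\ \text{ and }\ |w|\le2c_1m\quad\Longrightarrow\quad V(x,r)<m^3. \tag{5}$$
We set $m_0=c_1M_0$.

**Lemma 2.** Let $V_N(x,r)\le\eta$, let $u$ be an optimal input, and put $x^+=f(x,u(0))$. Then $V(x,r)\le V_N(x,r)+1$, the positions $p_u(0),\dots,p_u(N-1)$ lie within $C_1M$ of $r$, and
$$V(x^+,r)\le V_N(x,r)-(1-\varepsilon)\,\ell(x,u(0),r). \tag{6}$$

Both lemmas are proved in Appendix B. We take $C_1\ge1+(3v_2)^{1/3}$. Since $C_1M\le\varrho$, the optimal prediction for a feasible $r\in\mathbb S$ stays in $\Omega$ automatically. Thus
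$$H(x)=\min\{V_N(x,r)+\lambda T(r)\mid r\in\mathbb S,\ V_N(x,r)\le\eta\}. \tag{7}$$
By (6), the scheme is recursively feasible, the closed loop is a trajectory with positions in $\Omega$, and the optimal reference $r$ satisfies
$$(1-\varepsilon)\,\ell(x,\mu(x),r)\le H(x)-H(x^+). \tag{8}$$

The next lemma covers the final approach to the target, which is the regime studied in [6], [7].

**Lemma 3.** Let $M_0\le m\le M$, $\lambda\ge m/\varepsilon^2$ and $H(x)\le m^3$. Then $J_\infty^{\rm d}(x,\mu)\le(1+C\varepsilon)H(x)$.

*Proof.* The bound $H\le m^3\le\eta$ persists in closed loop. At each step, $H(x)\le V(x,0)$, because either $r=0$ is feasible or $V_N(x,0)>\eta$. Lemmas 1(b) and 2 give $|w|\le Cm$, and $|r|^2\le CH(x)/\lambda\le Cm^2$. Hence $|p|\le Cm$, and Lemma 1(a) yields
$$|r|^2\le CV(x,0)/\lambda\le C\varepsilon^2|x|^2.$$
Since $\ell(x,u,0)^{1/2}\le\ell(x,u,r)^{1/2}+|r|$, we obtain $\ell(x,u,0)\le(1+C\varepsilon)\ell(x,u,r)$. Summing (8) proves the claim. ∎

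## IV. Transient performance estimates

We first determine how fast the artificial reference can move, and then derive the two main results.

Freezing the velocity set at $r$ gives the kinematic value function
$$W_r(w)=\min\Big\{\int_0^\infty|q|^2\,dt\ \Big|\ q(0)=w,\ \dot q\in\mathbb V(r)\Big\}. \tag{9}$$
It is convex. Rescaling paths shows that it is positively homogeneous of degree three and that
$$\frac{|w|^3}{3v_2}\le W_r(w)\le\frac{|w|^3}{3v_1},\qquad W_r\le(1+L|r-r'|)\,W_{r'}. \tag{10}$$
Therefore $\phi_r=W_r^{1/3}$ is positively homogeneous and subadditive. For $w\ne0$, define $\alpha_r(w)=|w|^2/(3\phi_r(w)^2)\in[c,C]$. This is the rate at which $\phi_r$ decreases along an optimal path.

**Lemma 4.** Let $x\in\mathcal X$ and $m=|w|$. If $m_0/4\le m\le4C_1M$, then
$$|V(x,r)-W_r(w)|\le C\varepsilon^2m^3. \tag{11}$$
For $L=0$, the upper bound on $m$ is not needed. If $m_0/2\le m\le2C_1M$ and $|e|\le4\varepsilon m$, then
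$$V(x,r+e)-V(x,r)\le W_r(w-e)-W_r(w)+C\varepsilon m^2(1+|e|). \tag{12}$$

The proof is given in Appendix C. The error in (11) can far exceed one stage cost, which is about $m^2$. The point of (12) is that increments are accurate to a small fraction of a stage cost, although $V$ need not be continuous in $x$.

**Lemma 5.** There is $C_2$ such that the following holds with $\theta=1-C_2\varepsilon$. In the setting of Lemma 2, let $|w|\ge m_0$ and $\tau\in[0,\varepsilon]$. Let $v$ satisfy $v\in\mathbb V(r)$ or $\phi_r(-v)\le\alpha_r(w)$. Then
$$V_N(x^+,\,r+\theta v+\tau w)\le(1-2\tau)\,V_N(x,r). \tag{13}$$

*Proof.* Let $\theta\in[0,1]$, and write $m=|w|\le C_1M$, $w^+=p^+-r$ and $w'=w^+-\tau w$. Assumption 3(i) gives $|w^+-w|\le C\Delta\le C\varepsilon^2m$. Since $w'=(1-\tau)w^++\tau(w^+-w)$, subadditivity yields $\phi_r(w')\le(1-\tau+C\varepsilon^2\tau)\phi_r(w^+)$. Hence
$$W_r(w')-W_r(w^+)\le-(3-C\varepsilon)\,\tau W_r(w).$$

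In both cases for $v$, we have $|v|\le C$ and
$$W_r(w'-\theta v)-W_r(w')\le(\theta+C\varepsilon)m^2.$$
If $v\in\mathbb V(r)$, this follows by moving from $w'-\theta v$ to $w'$ with velocity $v$. Otherwise, it follows from $\phi_r(w'-\theta v)\le\phi_r(w')+\theta\alpha_r(w)$ and $3\alpha_r(w)\phi_r(w)^2=m^2$.

Now apply (12) at $x^+$ with $e=\theta v+\tau w$, which satisfies $|e|\le C+\tau m\le2\varepsilon m$. Together with (6) and (10), this gives
$$V(x^+,r+e)\le V_N(x,r)-(1-\theta-C\varepsilon)m^2-(3-C\varepsilon)\,\tau W_r(w).$$
Choose $C_2$ such that $1-\theta-C\varepsilon\ge0$. The claim follows from $V_N\le V$ and (11). ∎

Lemma 5 supplies candidates for (7) that lie near the current reference. We steer these candidates with a path obtained from the competing input.

**Lemma 6.** Let $u$ be admissible, $J=J_\infty^{\rm d}(x,u)<\infty$ and $|p|\ge m_0$. There is a $(1+\delta)$-path $q$ from $p$ that stays within $\varrho$ of the set $\{p_u(k)\mid k\in\mathbb N_0\}$ and satisfies
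$$\sum_{k=0}^\infty\ \max_{t\in[k,k+1]}|q(t)|^2\le(1+C\varepsilon)J. \tag{14}$$

*Proof.* Follow a shadowing path until the first $n$ with $|p_u(n)|\le\Delta/\varepsilon$. Then move straight to $0$ with speed $v_1$ and stay there. This path remains within $3\Delta/\varepsilon\le\varrho$ of the given positions. For $k<n$, the $k$th term of (14) is at most $(1+C\varepsilon)|p_u(k)|^2$. The other terms sum to at most $C(\Delta/\varepsilon)^3$, which is at most $C\varepsilon J$ by Lemma 1(b). ∎

### A. Quadratic offset costs

The usual choice is $T(r)=|r|_S^2$. By rescaling $\lambda$, we may assume $I\preceq S\preceq\kappa I$.

**Theorem 1.** Let Assumptions 1–4 hold with $L=0$ and $\mathbb V=-\mathbb V$. Let $\Omega$ be convex with $(\varrho/\varepsilon)\mathbb B\subseteq\Omega$. Let $T(r)=|r|_S^2$ and $\Delta\varepsilon^{-4}\le\lambda\le\varepsilon M/\kappa$. Then (4) is feasible for all $x\in\mathcal X$ with $p\in\mathbb S$, and
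$$J_\infty^{\rm d}(x,\mu)\le39\,\kappa\,J_\infty^{\rm d}(x,u) \tag{15}$$
for every admissible $u$ that keeps the position in $\Omega$.

*Proof.* The reference $r=p$ is feasible by Assumption 2. Write $D=|p|$ and $J=J_\infty^{\rm d}(x,u)\ge V(x,0)$, and assume $J<\infty$. If $D<m_0$, then $H(x)\le V(x,0)<M_0^3$ by (5), and Lemma 3 with $m=M_0$ proves the claim.

Let $D\ge m_0$, so that $J\ge cD^3$. We have $H(x)\le J$. This is clear if $V(x,0)\le\eta$. Otherwise, $D>2c_1M$ by (5), and $r=p$ gives $H(x)\le\bar V+\varepsilon MD^2\le C\varepsilon D^3\le J$.

Denote closed-loop quantities by the index $k$, and let $K\le\infty$ be the first time with $|w_K|<m_0$. If $K$ is finite, then $|r_K|\le m_0$. Indeed, otherwise we could move $r_K$ towards $0$ by the distance $m_0$. This would keep the tracking cost below $M_0^3$ and reduce $\lambda T$ by at least $\lambda m_0^2>M_0^3$, contradicting optimality. Hence $|p_K|\le2m_0$ and $H_K\le M_0^3$. By Lemma 3, the cost from time $K$ onwards is at most $(1+C\varepsilon)H_K$.

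For $k<K$, take $q$ from Lemma 6 and set $y_k=(1-2\varepsilon)q(k/3)$. Convexity gives $(1-2\varepsilon)\Omega+2\varrho\mathbb B\subseteq\Omega$, so $y_k\in\mathbb S$. Both $q$ and the closed loop start at $p$. By Assumption 3(i) and symmetry,
$$y_k-p_k\in\tfrac43(1+\delta)k\,\mathbb V+(2\varepsilon D+\Delta)\mathbb B\subseteq\theta t_k\mathbb V.$$
Here $t_k=\beta k+t_0$ with $\beta=4(1+\delta)/(3\theta)$, and $t_0=C\varepsilon D$ with $C$ so large that also $t_0\ge1/\varepsilon$.

Apply Lemma 5 with $\tau=1/t_k$ and $\theta v=\tau(y_k-p_k)$. The candidate reference is $(1-\tau)r_k+\tau y_k\in\mathbb S$, and therefore
$$H_{k+1}\le(1-\tau)^2V_N(x_k,r_k)+\lambda\,|(1-\tau)r_k+\tau y_k|_S^2.$$
With $s_k=(H_k/\lambda)^{1/2}$ and $a_k=|y_k|_S$, the triangle inequality gives
$$s_{k+1}\le s_k+(a_k-s_k)/t_k. \tag{16}$$
We square (16) and use $1/t_k\le\varepsilon$ and $2s_ka_k\le s_k^2/3+3a_k^2$. This yields
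$$\big(\tfrac53-\varepsilon\big)s_k^2\le t_k(s_k^2-s_{k+1}^2)+(3+\varepsilon)a_k^2.$$
On any finite initial interval, summation by parts gives $\sum t_k(s_k^2-s_{k+1}^2)\le t_0s_0^2+\beta\sum s_k^2$. Moreover, $\beta\le\frac43+C\varepsilon$ and $t_0s_0^2\le C\varepsilon\kappa D^3\le C\varepsilon\kappa J$, while $\sum a_k^2\le3\kappa(1+C\varepsilon)J$ by (14). Consequently,
$$\sum_{k<K}|r_k|^2\le\sum_{k<K}s_k^2\le(27+C\varepsilon)\kappa J.$$

By (8), $\sum_{k<K}\ell(x_k,u_k,r_k)\le(H_0-H_K)/(1-\varepsilon)$, where we put $H_\infty=0$. Minkowski's inequality, the bound from time $K$ onwards, and $H_0\le J$ now give
$$J_\infty^{\rm d}(x,\mu)\le(1+C\varepsilon)\big(1+\sqrt{27\kappa}\big)^2J.$$
Since $(1+\sqrt{27})^2<38.4$, this proves (15). ∎

The system determines how large $N$, $\eta$ and $\lambda$ must be, but it does not affect the factor in (15). In particular, the factor is independent of the dimension and of the speed ratio $v_2/v_1$. Using the position weight of the stage cost as the offset weight gives $\kappa=1$.

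### B. A near-optimal offset cost

Now let $\Omega$ be any closed set, and allow $L>0$ and asymmetric velocity sets. Put $\pi(q)=0$ for $|q|\le\varrho$ and $\pi(q)=(1-\varrho/|q|)q$ otherwise. Define
$$
\begin{aligned}
\Phi(r)^3&=\inf\Big\{\int_0^\infty|q|^2\,dt\ \Big|\ q(0)=r,\ q(t)\in\mathbb S,\ \dot q\in\mathbb V(\pi(q))\Big\},\\
T(r)&=\max\{\Phi(r)^2,\Phi(r)^3\}.
\end{aligned}\tag{17}
$$
The map $\pi$ freezes the model near the target and has no effect if $L=0$. Computing $\Phi$ is a weighted shortest-path problem in $\mathbb R^d$, in which $z$ does not appear. The velocity sets are convex, compact and continuous, and $\mathbb S$ is closed. By the Arzelà–Ascoli theorem and Fatou's lemma, $\Phi$ is lower semicontinuous and finite infima are attained. Also, $\Phi(r)\ge c|r|$.

**Theorem 2.** Let Assumptions 1–4 hold, let $T$ be given by (17), and let $\lambda\ge\eta$. Let $u$ be an admissible input from $x$ with finite cost and with $p_u(k)+2\varrho\mathbb B\subseteq\Omega$ for all $k\in\mathbb N_0$. Then (4) is feasible at $x$, and
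$$J_\infty^{\rm d}(x,\mu)\le(1+C\varepsilon)\,J_\infty^{\rm d}(x,u). \tag{18}$$

*Proof.* Since $p_u(k)\to0$, we have $\varrho\mathbb B\subseteq\mathbb S$. Choose $c$ with $\{\phi_0\le c\varrho\}\subseteq\varrho\mathbb B$. Optimal paths for $W_0$ do not leave this sublevel set, so $\Phi\le\phi_0$ on it. Conversely, a path of finite cost tends to $0$. If it leaves the set, it costs at least $(c\varrho)^3$ after its last return. Hence, for some $c_2\le1$,
$$\Phi=\phi_0\quad\text{on }c_2\varrho\mathbb B.$$
For $r$ in this ball, $L|r|\le\varepsilon$. By (10), $\phi_r$ and $\alpha_r$ then agree with $\phi_0$ and $\alpha_0$ up to factors $1\pm C\varepsilon$.

Consider a feasible state with optimal reference $r$. Put $s=(H/\lambda)^{1/3}$ and $b=\Phi(r)$, and let $s_+$ be the value of $s$ at the next step. Since $\lambda\ge\eta$, we have $T(r)\le s^3\le T(r)+1$. As $H$ is nonincreasing, the following phases can only occur in the stated order.

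*Phase 1: $s\ge1/\varepsilon$.* We show that
$$\ell(x,\mu(x),0)\le(1+C\varepsilon)\big[(M+s)^3-(M+s_+)^3\big]. \tag{19}$$
Here $T(r)=b^3$, $s-1\le b\le s$ and $|r|\ge c/\varepsilon$. Let $q$ be optimal in (17). For $t\le1$, we have $T(q(t))=T(r)-\int_0^t|q|^2$.

If $|w|<m_0$, the reference $q(1)$ would have a tracking cost below $\eta\le\lambda$ by (5), and an offset cost of at most $T(r)-1$. This contradicts optimality, so $|w|\ge m_0$.

On $[0,1]$, (3) gives $\dot q\in(1+2\varepsilon)\mathbb V(r)$. Lemma 5 with $\tau=0$ thus applies to the candidate $q(\theta/(1+2\varepsilon))$ and yields
$$s^3-s_+^3\ge(1-C\varepsilon)|r|^2. \tag{20}$$
If $|r|>c_2\varrho$, then $\ell(x,\mu(x),0)\le(|r|+C_1M)^2+\bar V\le(1+C\varepsilon)|r|^2$, and (19) follows.

If $|r|\le c_2\varrho$, we also use Lemma 5 with $\tau=0$ and the radial velocity $v=-(1-C\varepsilon)\alpha_0(w)\,r/b$. It satisfies $\phi_r(-v)\le\alpha_r(w)$ and gives
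$$s^3-s_+^3\ge(1-C\varepsilon)\,3b^2\alpha_0(w).$$
Let $\bar\alpha=\max\{\alpha_0(w),\alpha_0(r)\}$. Since $|r|^2=3b^2\alpha_0(r)$, this estimate and (20) imply $s-s_+\ge(1-C\varepsilon)\bar\alpha$. By Lemma 2 and (11), $\phi_0(w)\le(1+C\varepsilon)M$. Hence
$$|p|^2\le(|w|+|r|)^2\le3\bar\alpha\,(\phi_0(w)+b)^2\le(1+C\varepsilon)\,3\bar\alpha\,(M+s)^2,$$
and (19) follows again.

*Phase 2: $s<1/\varepsilon$ and $H>\eta$.* The reference $0$ is infeasible, so $|p|>2c_1M$ by (5). As $|r|\le C/\varepsilon$, we have $|w|\ge m_0$. By Lemma 5, the reference can move towards $0$ by $\min\{|r|,\theta v_1\}$.

If it reaches $0$, then $H(x^+)\le\eta$. Otherwise, $b\ge c$ and $b$ decreases by at least $c$. Then $T$ decreases by at least $cb^2\ge cs^2$, so $s-s_+\ge c$. The phase therefore has at most $C/\varepsilon$ steps. Each costs at most $CM^2$, for a total of at most $C\varepsilon M^3$.

*Phase 3: $H\le\eta$.* Lemma 3 with $m=M$ bounds the remaining cost by $(1+C\varepsilon)H\le(1+C\varepsilon)M^3$.

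Adding the three phases, with $s_0$ the initial value of $s$, gives
$$J_\infty^{\rm d}(x,\mu)\le(1+C\varepsilon)(M+s_0)^3. \tag{21}$$

It remains to consider the initial state. If $V(x,0)\le\eta$, then $H(x)\le V(x,0)$, and Lemma 3 proves (18). Otherwise, $|p|>2c_1M$. The path in Lemma 6 lies in $\mathbb S$, and it is feasible in (17) after being slowed down by a factor $1+C\varepsilon$. Thus
$$\Phi(p)^3\le(1+C\varepsilon)J_\infty^{\rm d}(x,u),$$
and $r=p$ is feasible. By (21), it suffices to show that $M+s_0\le(1+C\varepsilon)\Phi(p)$.

If $|p|>c_2\varrho$, then $M\le C\varepsilon\Phi(p)$, and $r=p$ gives $s_0\le\Phi(p)+1$. Now let $|p|\le c_2\varrho$. By (5) and (11), there is $M'=(1-C\varepsilon)M$ such that $|r|\le c_2\varrho$ and $\phi_0(p-r)\le M'$ imply $V(x,r)\le\eta$. Since $V(x,0)>\eta$, the number $b=\phi_0(p)-M'$ is positive. The reference $bp/\phi_0(p)$ is feasible and gives $s_0\le b+2$. Hence $M+s_0\le\Phi(p)+C\varepsilon M\le(1+C\varepsilon)\Phi(p)$. ∎

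**Corollary 1.** Consider a system as in Proposition 1(b), with $\Omega=\mathbb R^d$. For every $\varepsilon'>0$, there are an offset cost and $N_0$ such that each $N\ge N_0$, with $\eta=\lambda=\sigma N/2$, gives
$$J_\infty^{\rm d}(x,\mu)\le(1+\varepsilon')\,V(x,0)\qquad\text{for all }x\in\mathcal X.$$
Moreover, $J_K^{\rm d}(x,\mu)\le J_K^{\rm d}(x,u)+\varepsilon'V(x,0)$ for every $K\in\mathbb N$ and every admissible $u$ with $x_u(K)=x_\mu(K)$.

*Proof.* For the first claim, use Proposition 1(b) with $\delta=\varepsilon^2$ and Theorem 2. The second follows from $J_K^{\rm d}(x,\mu)+V(x_\mu(K),0)\le J_\infty^{\rm d}(x,\mu)$ and $V(x,0)\le J_K^{\rm d}(x,u)+V(x_u(K),0)$. ∎

Thus one finite horizon is near-optimal on the entire controllable set, even though $V(x,0)/\eta$ is unbounded on that set.

## V. Asymptotic performance estimate

We return to $T(r)=|r|_S^2$, take $L=0$ and $\Omega=\mathbb R^d$, and let the distance to the target tend to infinity for a fixed controller. Write $W=W_0$ and $h(q)=\max_{v\in\mathbb V}(-q^\top Sv)$. Consider
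$$\dot g\in\operatorname*{arg\,min}_{v\in\mathbb V}\ g^\top Sv,\qquad g(0)=p,\qquad G_S(p)=\int_0^\infty|g|^2\,dt. \tag{22}$$
This is the gradient flow of the convex function $h$ in the inner product defined by $S$, so it has a unique solution [14]. It satisfies $\frac{d}{dt}|g|_S^2=-2h(g)\le-2v_1|g|_S$ and reaches $0$ in finite time. Like $W$, the function $G_S$ is positively homogeneous of degree three.

**Proposition 2.** If $\mathbb V=-\mathbb V$, then $G_S\le8\kappa W$.

*Proof.* Let $G=\int_0^\infty|g|_S^2\,dt\ge G_S(p)$. Integration by parts gives $\int_0^\infty t\,h(g(t))\,dt=G/2$. Let $q$ be optimal for $W(p)$. Since $q(t/2)-g(t/2)\in t\mathbb V$ and $g(t)-g(t/2)\in\frac t2\mathbb V$,
$$q(t/2)^\top Sg(t)\ge|g(t/2)|_S^2-\tfrac t2\,h(g(t/2))-t\,h(g(t)).$$
The right-hand side integrates to $2G-G-G/2=G/2$. By the Cauchy–Schwarz inequality, the integral of the left-hand side is at most $(2\kappa W(p)G)^{1/2}$. ∎

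**Theorem 3.** Let Assumptions 1–4 hold with $L=0$. Let $\Omega=\mathbb R^d$, $T(r)=|r|_S^2$ and $\lambda\ge\Delta\varepsilon^{-4}$. Then
$$\limsup_{x\in\mathcal X,\ |p|\to\infty}\left|\frac{J_\infty^{\rm d}(x,\mu)}{V(x,0)}-\frac{G_S(p)}{W(p)}\right|\le C\kappa^{3/2}\sqrt\varepsilon .$$
In particular, if $\mathbb V=-\mathbb V$, the asymptotic performance ratio is at most $8\kappa+C\kappa^{3/2}\sqrt\varepsilon$.

*Proof.* Let $B$ denote constants that may depend on all parameters, but not on the state. Put $s=(H/\lambda)^{1/2}$, so that $\big|s-|p|_S\big|\le B$. As in the proof of Theorem 1, $|w|<m_0$ implies $H\le M_0^3$. If $|w|\ge m_0$, Lemma 5 with $\tau=0$ gives
$$s_+^2\le s^2-2\theta h(p)+B. \tag{23}$$
Since $s_+\le s$, enlarging $B$ makes (23) valid in both cases.

For large $D=|p|$, (23) implies $s\le B$ after at most $C\sqrt\kappa D$ steps. By (8), at most $B$ further steps pass until $|w|<m_0$, and then Lemma 3 applies. The cost after the first $C\sqrt\kappa D$ steps is thus at most $B$.

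Take initial states with $D\to\infty$, and let $q_D$ shadow the closed loop. Along a subsequence, $q_D(Dt)/D$ converges locally uniformly to a $(1+\delta)$-path $q$ with $|q(0)|=1$. This path vanishes after time $C\sqrt\kappa$, and $J_\infty^{\rm d}(x,\mu)/D^3\to\int_0^\infty|q|^2$. Summing (23) over rescaled time intervals and dividing by $D^2$ gives $\frac d{dt}|q|_S^2\le-2\theta h(q)$.

For the solution $g$ of (22) from $q(0)$, we obtain
$$\tfrac12\tfrac d{dt}|q-g|_S^2\le-\theta h(q)+(1+\delta)h(g)+h(q)-h(g)\le C\varepsilon\,\big(h(q)+h(g)\big).$$
The integrals of $h(q)$ and $h(g)$ are at most $\kappa$, so $|q-g|\le C\sqrt{\varepsilon\kappa}$. Both curves are bounded by $\sqrt\kappa$ and vanish after time $C\sqrt\kappa$. Their costs therefore differ by at most $C\kappa^{3/2}\sqrt\varepsilon$. The claim now follows from (11). ∎

In contrast to Theorem 1, this result needs no upper bound on $\lambda$.

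## VI. Example: Speed-limited motion

Consider first the point mass $p^+=p+z$, $z^+=z+u$ with $z\in\mathbb V$ and $|u|\le1$. It satisfies Assumptions 1 and 2 and has no dead ends. Assumption 3 holds with $\delta=L=0$. For (i), interpolate linearly. For (ii), let $z(k)$ be the average of the last $\lceil2v_2\rceil$ unit-time increments of the path, padded with $z(0)$. In free space, Theorem 2 with $\eta=\lambda=(N/C_0)^3$ gives the ratio $1+O(N^{-1/2})$, uniformly over $\mathcal X$.

For lower bounds, consider the integrator $p^+=p+u$ with $u\in\mathbb V$. It satisfies Assumptions 1–3 with $\delta=L=0$ and $\Delta=1$. By Theorem 3, every value of $G_S/W$ is approached by closed-loop performance ratios as $\varepsilon\to0$. This includes the parameter range of Theorem 1.

**Proposition 3.** Let $d=2$.

(a) For each $\kappa\ge1$, there are $S$ with $I\preceq S\preceq\kappa I$ and symmetric sets $\mathbb V$ for which $G_S/W$ comes arbitrarily close to $(\kappa+1)^2/(4\kappa)$.

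(b) Over asymmetric sets $\mathbb V$, the ratio $G_I/W$ is unbounded.

(c) If $\mathbb V$ is a centered ellipse other than a disc, then $\sup_pG_S(p)/W(p)>1$ for every $S\succ0$.

*Proof.* (a) Put $\nu=(1,\sqrt\kappa)/\sqrt{1+\kappa}$, $S=I+(\kappa-1)\nu\nu^\top$ and $\chi=(\kappa-1)/(2\sqrt\kappa)$. Let $\mathbb V=[-1,1]\times[-\zeta,\zeta]$ with $\zeta\chi\le1$, and let $p=(-\chi,1)$. Then $Sp$ is a positive multiple of $(0,1)$, so $g(t)=(1-\zeta t)p$ until it reaches $0$. Thus
$$G_S(p)=\frac{1+\chi^2}{3\zeta},\qquad W(p)=\frac{\chi^3}{3}+\frac1{3\zeta}.$$
As $\zeta\to0$, the ratio tends to $1+\chi^2=(\kappa+1)^2/(4\kappa)$.

(b) Let $\mathbb V$ be the convex hull of $(-1,0)$, $(-2,1)$ and $\zeta\mathbb B$, with $\zeta<1/3$. For $p=(1,0)$, we have $W(p)\le1/3$, while $g(t)=(1-2t,t)$ for $t\le1/3$. The second coordinate can then decrease at most at the rate $\zeta$. Hence $G_I(p)\ge1/(81\zeta)$.

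(c) Write $\mathbb V=E\mathbb B$ with $E\succ0$, and suppose that $G_S=W$. Let $p\ne0$ be a point at which $W$ is differentiable. Dynamic programming gives $\nabla W(p)^\top v\ge-|p|^2$ on $\mathbb V$, with equality for $v=\dot g(0)$. This velocity also minimizes $p^\top Sv$. Since the ellipse has a unique normal there, $\nabla W(p)$ is a positive multiple of $Sp$.

By Euler's identity, the locally Lipschitz function $W(p)/|p|_S^3$ has zero gradient almost everywhere, so it is constant. Then $|p|^2=|E\nabla W(p)|$ shows that $|p|^4$ is a constant multiple of $|p|_S^2\,|ESp|^2$. The polynomial $|p|^2$ is irreducible over $\mathbb R$, so both factors are multiples of it. Hence $S$ and $E$ are multiples of $I$, a contradiction. ∎

By (c), even for an integrator with an elliptic input constraint, no fixed quadratic offset cost makes the performance ratio tend to one uniformly in the initial state as the parameters grow according to Assumption 4. The offset cost (17) does.

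## VII. Conclusion

For speed-limited systems satisfying Assumptions 1–4, we bounded the performance of MPC for tracking with parameters that are independent of the distance to the target. In the symmetric convex setting of Theorem 1, the worst-case loss of a quadratic offset cost is of order $\kappa$, which suggests matching the offset weight to the stage weight. A kinematic offset cost makes the same scheme near-optimal, also among obstacles when compared with trajectories of fixed clearance. We do not claim that the constants $39$ and $8$ or the horizon bounds are sharp. It remains open whether the upper bound on $\lambda$ in Theorem 1 can be removed, and how to treat passages narrower than the clearance in Theorem 2.

## Appendix

### A. Proof of Proposition 1

(a) For Assumption 3(i), interpolate the positions $p(jn)$, $j\in\mathbb N_0$, linearly. On block $j$, the velocity lies in
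$$(1+\delta/4)\,\mathbb V(p(jn))\subseteq(1+\delta/4)(1+Lnv_2)\,\mathbb V(q)\subseteq(1+\delta)\,\mathbb V(q).$$
The position error is at most $2nv_2\le\Delta$.

For (ii), we use extremal aiming [15]. Let $e=q(jn)-p(jn)$, and suppose that $|e|\le\Delta$. By (3), the increment $b$ of $q$ over block $j$ lies in $(1-3\delta/4)\,n\mathbb V(p(jn))$. Choose $a\in\mathcal D_n(x(jn))$ with
$$e^\top a\ge n\max_{v\in\mathbb V(p(jn))}e^\top v-\delta nv_1|e|/2.$$
Then $e^\top(b-a)\le-\delta nv_1|e|/4$, and so
$$|e+b-a|^2\le|e|^2-\delta nv_1|e|/2+4n^2v_2^2.$$
The error thus does not grow over a block if $|e|\ge8nv_2^2/(\delta v_1)$. Within any block, it changes by at most $2nv_2$. By induction, it never exceeds $8nv_2^2/(\delta v_1)+4nv_2\le\Delta$.

(b) By invariance and compactness, the displacement per step is bounded by some $v_2$. Put $\mathbb V=\overline{\operatorname{conv}}\,\mathcal D_n(0)/n$. The construction in the proof of Lemma 1(a) uses only Assumptions 1 and 2, and it advances at least $n\sqrt\sigma/(8\gamma)-C$ along any ray in $n$ steps. Hence $v_1\mathbb B\subseteq\mathbb V$ for $v_1=\sqrt\sigma/(16\gamma)$ and all large $n$.

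Matching the internal state and then copying the inputs shows that any two sets $\mathcal D_n(x)$ are within Hausdorff distance $2n_0v_2$ of each other. Thus (a) applies for large $n$. If $f$ is odd and $\mathbb Z=-\mathbb Z$, then $\mathcal D_n(0)$ is symmetric. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* (a) We move through neighbouring steady states, as in [6], [7]. If $V(x,r')\le b$, an optimal trajectory reaches $|x-x_{r'}|^2\le\sigma/4$ within $4b/\sigma$ steps, and its positions stay within $\sqrt b$ of $r'$. At that state, Assumption 1 gives $V(\cdot,r'')\le\gamma\sigma$ whenever $|r''-r'|\le\sqrt\sigma/2$.

Start with $r'=p$ and $b=\bar V$, and advance in this way along the segment to $r$. This takes at most $C(1+|w|)$ steps, each of cost at most $C(1+|w|^2)$, and leaves a cost of at most $\gamma\sigma$. This proves the first bound. The second follows from it if $|x-x_r|^2>\sigma$, and from Assumption 1 otherwise.

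(b) Assumption 3(i) gives $|p(k)-p|\le\Delta+2v_2k$. Hence $|p(k)-r|\ge|w|/2$ for $0\le k\le|w|/(8v_2)$.

(c) Let $E_k=V(x(k),r)$. While $E_k$ exceeds a suitable constant, (a) gives $E_k-E_{k+1}\ge|p(k)-r|^2\ge cE_k^{2/3}$. During that time, $E_k^{1/3}$ decreases by at least a fixed constant per step. ∎

*Lemma 2.* The tail argument is standard, cf. [16]. Let $E_k=V_{N-k}(x_u(k),r)$, and let $k_0$ be the first index with $|x_u(k_0)-x_r|^2\le\sigma$. If $N\ge2\eta/\sigma$, this index exists and $k_0\le\eta/\sigma$. If there are no dead ends, then $x_u(k)\in\mathcal X$ for $k<N$. The argument for Lemma 1(c) then gives $E_k\le C$ within $CM$ steps, and so $k_0\le CM$. In both cases, $N-1-k_0\ge M$.

By Assumption 1, $E_{k_0}\le\gamma\min\{\sigma,|x-x_r|^2\}$. For $k_0\le k<N$, we have $E_k\le\gamma|x_u(k)-x_r|^2$, either by Assumption 1 or because $E_k\le\gamma\sigma$. Thus $E_{k+1}\le(1-1/\gamma)E_k$. Since $M\ge\varepsilon^{-2}$, Assumption 1 applies at $x_u(N-1)$ and gives
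$$V(x_u(N-1),r)\le\gamma^2(1-1/\gamma)^M\min\{\sigma,|x-x_r|^2\}\le\varepsilon\min\{1,\ell(x,u(0),r)\}.$$
Continuing optimally from this state proves (6), the bound $V(x,r)\le V_N(x,r)+1$, and $V(x_u(k),r)\le\eta+1$ for $k<N$. Lemma 1(b) then bounds the positions. ∎

### C. Proof of Lemma 4

All paths below stay within $Cm$ of $r$ on the relevant time interval. In this region, $\mathbb V(q)$ and $\mathbb V(r)$ contain each other up to the factor $1+CLm\le1+C\varepsilon^2$. This is the only use of the upper bound on $m$. Note also that $\Delta\le C\varepsilon^2m$.

*Upper bound in (11).* An optimal path for $W_r(w)$, translated by $r$, reaches $r$ by time $Cm$, because $\phi_r$ decreases at a rate of at least $c$. Slowing it down by a factor $1+C\varepsilon^2$ makes it a $(1-\delta)$-path. Follow a shadowing trajectory until an integer time $n\le Cm$ at which the path has arrived. The cost up to that time is at most $(1+C\varepsilon^2)W_r(w)+C\Delta m^2$. By Lemma 1(a), the remaining cost is at most $C\Delta^3$.

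*Lower bound in (11).* Take an optimal trajectory, a shadowing path $q$, and $n\le Cm$ from Lemma 1(c). Then
$$|q(n)-r|\le C\Delta,\qquad \int_0^n|q-r|^2\,dt\le V(x,r)+C\Delta m^2.$$
Slow this path down by a factor $1+C\varepsilon^2$ and complete it by a straight segment to $r$. This gives $W_r(w)\le(1+C\varepsilon^2)V(x,r)+C\Delta m^2$, and (11) follows.

*Proof of (12).* With the same optimal trajectory and the same $n$, set $\xi=2\sum_{k<n}(p(k)-r)$. For $|a|\le m$, follow this trajectory until time $n$ and then steer optimally to $r+a$. Expanding the squares in (1) and using Lemma 1(a) yields
$$V(x,r+a)\le V(x,r)-\xi^\top a+Cm|a|^2+C. \tag{24}$$

Assume $e\ne0$ and put $t=\varepsilon m/|e|$. Insert $a=-te$ into (24), apply (11) to both values of $V$, and compare $W_{r-te}$ with $W_r$ by (10). This gives
$$-\xi^\top e\le\frac{W_r(w)-W_r(w+te)}{t}+C\varepsilon m^2|e|.$$
By convexity of $W_r$, the quotient is at most $W_r(w-e)-W_r(w)$. Inserting this bound into (24) with $a=e$ proves (12). ∎
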